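# Quantum Tilted Loss in Deep QAOA: A Fixed Tilt Removes the MaxCut Barren Plateau for Almost All Graphs, but Not the Shot Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Tilted Loss (QTL) of Qiu, Lumbreras, Li and Rebentrost has inverse-polynomial gradient variance in a benchmark with a projector observable, a product ansatz, and a tilt growing linearly with the number of qubits $n$. We give an example that needs none of these ingredients. It is QAOA for unweighted MaxCut on $G(n,1/2)$, with uniformly random angles and the depth sent to infinity before $n$. For the middle mixer angle, every fixed negative tilt gives gradient variance $\Omega(n)$, with probability arbitrarily close to one over the graph. Among polynomially bounded negative tilts $\gamma$, the variance decays exponentially when $|\gamma|=O(n^{-1/2})$ and does not when $|\gamma|\sqrt n\to\infty$. The main step is a proof that the maximum cuts of $G(n,1/2)$ agree outside a set of vertices whose size is bounded in probability. This disproves, at density $1/2$, a prediction of Hoshen, Samotij and Zhukovskii. The gain has an exact limit: the ratio of gradient variance to single-shot loss variance is the same at every negative tilt.

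## I. Introduction

Variational quantum algorithms train a parameterized circuit by minimizing a measured loss. Their best-known obstacle is the barren plateau, in which the gradient variance at random initialization decays exponentially with the number of qubits [2]. The Quantum Approximate Optimization Algorithm (QAOA) [3] is a central example. Mao, Yuan, Allcock and Zhang proved that deep QAOA for MaxCut, with the expectation-value loss, has a barren plateau for almost all graphs [4].

One response is to change the loss. Proposals include the Conditional Value-at-Risk [5], the Gibbs objective [6] and Rényi divergences [7]. Qiu, Lumbreras, Li and Rebentrost [1] studied such reweighting through the Quantum Tilted Loss

$$\mathcal L_\gamma(O,\rho)=\frac1\gamma\log\operatorname{Tr}(e^{\gamma O}\rho).$$

For a global projector and a product ansatz, they proved that small fixed tilts leave the plateau intact, while a tilt of order $-n$ gives gradient variance $\Omega(n^{-2})$. They stress that this result depends on the projector, the ansatz and the growing tilt together. Their evidence for QAOA on Erdős–Rényi graphs is numerical.

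Related work addresses both the gain and its cost. Ma and Li [8] explain how logarithmic losses can amplify gradients, under assumptions on the circuit and the target. Commans and Messud [9] choose the tilt from a $\chi^2$ measure of shot noise. Aghaei Saem et al. [10] show that post-processing cannot repair exponentially concentrated outcome probabilities. To our knowledge, the tilt needed to remove the plateau of Ref. [4] has not been determined.

In this work we address that question for $G(n,1/2)$, for the middle mixer angle in the infinite-depth limit. The contributions are as follows.

- **Large gradients at fixed tilt.** Every fixed $\gamma<0$ gives gradient variance $\Omega(n)$ on all but an arbitrarily small fraction of graphs. Exponential decay ends at the scale $|\gamma|\asymp n^{-1/2}$ (Theorem 6).
- **Few near-maximum cuts.** For fixed $t$, the number of cuts within $t$ edges of the maximum is bounded in probability (Theorem 4). The earlier structural results [11, 13] bound even the number of maximum cuts only by $\exp(n^{1/2+o(1)})$.
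- **An exact trade-off.** Tilting multiplies the gradient variance and the single-shot loss variance by the same factor (Proposition 3). From a random start, updates computed from $o(2^n/n^2)$ measured cut values make no progress under any tilt schedule (Proposition 7).

## II. Tilted QAOA in the Deep Limit

### A. Notations and preliminaries

Throughout, $G\sim G(n,1/2)$, and "whp" means with probability $1-o(1)$ as $n\to\infty$. The letter $C$ denotes an absolute constant that may change between occurrences.

We identify cuts with vectors $x\in\{\pm1\}^n$ having $x_n=1$, so there are $d=2^{n-1}$ cuts. The size and the *deficit* of a cut are

$$f(x)=\sum_{ij\in E(G)}\frac{1-x_ix_j}{2},\qquad \operatorname{def}(x)=\max f-f(x).$$

As in Ref. [1], let $H_C=\frac12\sum_{ij\in E(G)}(Z_iZ_j-\mathbb I)$, let $H_M=\sum_iX_i$, and let

$$|\psi\rangle=e^{-i\tau_pH_M}e^{-i\theta_pH_C}\cdots e^{-i\tau_1H_M}e^{-i\theta_1H_C}|+\rangle^{\otimes n}.$$

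The angles $\vartheta=(\boldsymbol\theta,\boldsymbol\tau)$ are independent and uniform on $[0,2\pi)$. The state stays in the $d$-dimensional even sector of $X^{\otimes n}$. This sector has a basis indexed by cuts, in which $H_C$ is diagonal with entries $-f(x)$.

The size of a tilt depends on the normalization of the observable. We use unit edge weights, as in the experiments of Ref. [1]. Thus $H_C$ has integer spectrum and spectral width of order $n^2$.

### B. Definition and properties

**Definition 1 (Signal and noise).** For $\gamma<0$, write $\mathcal L_\gamma=\gamma^{-1}\log\langle e^{\gamma H_C}\rangle_\psi$, and let $\partial$ be the derivative in $\tau_{\lfloor p/2\rfloor}$. Define

$$\mathcal V_\gamma=\lim_{p\to\infty}\operatorname{Var}_\vartheta[\partial\mathcal L_\gamma],\qquad
\mathcal W_\gamma=\lim_{p\to\infty}\mathbb E_\vartheta\, w,\qquad
w=\frac{\operatorname{Var}_\psi(e^{\gamma H_C})}{\gamma^2\langle e^{\gamma H_C}\rangle_\psi^2}.$$

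Here $w$ is the single-shot loss variance: the empirical QTL from $N$ shots has asymptotic variance $w/N$ (see also [9]).

Call $G$ *controllable* if the Lie algebra generated by $iH_M$ and $i\sum_{ij\in E(G)}Z_iZ_j$ is isomorphic to $\mathfrak{su}(d)\oplus\mathfrak{su}(d)$.

**Fact 2** ([4, Theorems 3 and 6]). *Whp, $G$ is controllable.*

For $\beta=|\gamma|$, introduce the Gibbs distribution on cuts and its purity:

$$\Xi_\beta=\sum_xe^{-\beta\operatorname{def}(x)},\qquad \mu_\beta(x)=\frac{e^{-\beta\operatorname{def}(x)}}{\Xi_\beta},\qquad \mathcal P_\beta=\sum_x\mu_\beta(x)^2.$$

Since $\max\mu_\beta=1/\Xi_\beta$, we have $\Xi_\beta^{-2}\le\mathcal P_\beta\le\Xi_\beta^{-1}$.

**Proposition 3 (Signal, noise and purity).** *Let $G$ be controllable, $n\ge3$ and $\gamma<0$. The limits in Definition 1 exist, and*

$$\mathcal V_\gamma=\frac{2nd}{d^2-1}\,\mathcal W_\gamma. \tag{1}$$

*Moreover,*

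$$\mathcal V_\gamma\ge\frac{n}{2\gamma^2}\Big(\mathcal P_\beta-\frac4d\Big),\qquad\text{and}\qquad \mathcal V_\gamma\le\frac{9n}{\gamma^2}\,\mathcal P_\beta\ \text{ if }\ \Xi_\beta\ge3. \tag{2}$$

The proof is in Appendix A. By Eq. (2), the gradient is large when the Gibbs distribution is concentrated on few cuts.

## III. Relation to Near-Maximum Cuts

Let $F_t$ be the set of cuts with deficit at most $t$. Let $S_t$ be the set of vertices $i$ for which $x_i$ is not constant on $F_t$.

Brightwell, Panagiotou and Steger [11] showed that whp any two maximum cuts differ in at most $\omega\sqrt n$ vertices, for any $\omega\to\infty$. Building on this and on DeMarco and Kahn [12], Hoshen, Samotij and Zhukovskii [13] proved that all near-maximum cuts agree on a core of $n-o(n)$ vertices. They also showed that the *expected* number of vertices outside the core is $\Omega(\sqrt n)$, and predicted that this lower bound holds whp. We show that the expectation is driven by rare graphs.

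**Theorem 4 (Near-maximum cuts).** *For every fixed $K\ge2$, with probability at least $1-CK^{-1/10}-o(1)$,*

$$|S_t|\le t^9\quad\text{and}\quad|F_t|\le\exp\big(Ct^{2/3}\log t\big)\qquad\text{for all }t\ge K.$$

**Corollary 5 (Maximum cuts).** *The number of maximum cuts of $G(n,1/2)$ and the number $|S_0|$ of vertices on which they disagree are bounded in probability. The maximum cut is unique with probability bounded away from zero.*

Both statements are proved in Appendix B. The exponent $2/3$ corresponds to the quadratic low-temperature entropy predicted for the Sherrington–Kirkpatrick model [14, 15]. That physical picture guided the proof but is not used in it. The idea of changing edges in favor of an optimal cut comes from Refs. [11–13].

The proof descends through scales of the deficit. Suppose $S_T$ is too large, while all higher scales obey the bound. We first show that most of $S_T$ must then move as one rigid block. We then show that the cost of moving this block is unlikely to be as small as $T$.

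## IV. Trainability: Fixed Tilts and the Critical Scale

**Theorem 6 (Gradient regimes of deep tilted QAOA).** *Let $G\sim G(n,1/2)$.*

1. *Variance. For every $\delta>0$ there is $c_\delta>0$ such that, for large $n$ and with probability at least $1-\delta$ over $G$,*

$$\mathcal V_\gamma\ge c_\delta\,\frac{n}{\gamma^2}\exp\Big[-\frac{C}{\gamma^2}\log^3\Big(2+\frac1{|\gamma|}\Big)\Big]\qquad\text{for all }\gamma\le-n^{-1/3}. \tag{3}$$

2. *Typical gradients. For fixed $\gamma<0$ and $\delta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\delta$ over $G$,*

$$\liminf_{p\to\infty}\ \Pr_\vartheta\big(|\partial\mathcal L_\gamma|>c\sqrt n\big)\ge1-\delta.$$

3. *Critical scale. Let $\gamma=\gamma(n)<0$ with $|\gamma|\le n^{O(1)}$. If $|\gamma|=O(n^{-1/2})$, then whp $\mathcal V_\gamma\le e^{-\Omega(n)}$. If $|\gamma|\sqrt n\to\infty$, then whp $\mathcal V_\gamma\ge e^{-o(n)}$.*

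The proof is in Appendix C. At fixed tilt, Eq. (3) reads $\mathcal V_\gamma=\Omega(n)$. It still gives an inverse-polynomial variance at the vanishing tilt $|\gamma|=(\log\log n)^{3/2}/\sqrt{\log n}$. Part 2 shows that, at fixed tilt, large gradients occur at most initializations.

Proposition 3 also indicates why a projector behaves differently. Its first excited level holds $2^n-1$ states, so its Gibbs distribution concentrates only at tilts of order $n$. A typical dense MaxCut instance has boundedly many states within any fixed energy of the optimum.

## V. Gradient Resolvability and Limits of Tilt Schedules

Equation (1) makes the trainability–estimability trade-off of Ref. [1] exact in this model. The mean noise $\mathcal W_\gamma/N$ falls to the signal $\mathcal V_\gamma$ at $N=(d^2-1)/(2nd)\approx2^n/(4n)$ shots, whatever the tilt.

Ref. [1] proposes adaptive schedules as a future direction. To cover them, consider a procedure that starts at a uniformly random $\vartheta$. For its $s$-th shot it measures the cut value at $\vartheta+\Delta_s$, and after $N$ shots it outputs $\vartheta+\Delta_{N+1}$. Each displacement may depend on $G$, on private randomness and on earlier cut values. It may not depend directly on $\vartheta$ or on the measured bit strings. With uniform initialization, the fixed-tilt and ascending-tilt optimizers of Ref. [1] have this form.

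**Proposition 7 (Limit on schedules).** *Let $G$ be controllable and $N=o(2^n/n^2)$. As $p\to\infty$ and then $n\to\infty$, the total variation distance between the output of any such procedure and a uniformly random parameter vector tends to zero.*

This is an adaptive, quantitative instance of the indistinguishability principle of Ref. [10]. It is proved in Appendix D.

## VI. Conclusion and Discussions

Favorable gradient scaling for the QTL extends from a projector benchmark to deep QAOA on typical dense graphs, and it needs no growth of the tilt. In the same model, tilting gives no improvement in the ratio of signal to noise. Three questions remain open.

1. **Finite depth.** We take $p\to\infty$ first and do not bound the depth at which the limit is approached.
2. **Intermediate tilts.** We have no upper bound matching Eq. (3) for $n^{-1/2}\ll|\gamma|\ll1$. The exponents $9$ and $1/10$ in Theorem 4 are not optimized.
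3. **Other ensembles and starts.** The proofs cover edge density $1/2$ and uniform initialization. They do not address sparse graphs, warm starts, or the small shallow circuits simulated in Ref. [1].

# Supplemental material

## Appendix A: Proof of Proposition 3

*Step 1: the deep limit.* The Lie algebra of a controllable graph is semisimple and preserves both sectors of $X^{\otimes n}$. By dimension, it consists of all anti-Hermitian block operators that are traceless on each sector. Hence the closed group generated by the layers on the even sector contains $SU(d)$.

We use the Kawada–Itô theorem [16]: if the support of a probability measure on a compact group contains the identity and generates a dense subgroup, its convolution powers converge weakly to Haar measure.

Let $U_-$ be the product of the first $\lfloor p/2\rfloor$ layers and $U_+$ the product of the rest. Both $\partial\mathcal L_\gamma$ and $w$ are continuous functions of $(U_-,U_+)$ and are unaffected by global phases. Their limiting laws are therefore obtained from independent Haar unitaries in $U(d)$.

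*Step 2: the identity.* Put $\phi=U_-|+\rangle^{\otimes n}$ and $v^2=\operatorname{Var}_\phi(H_M)$. Then

$$\psi=U_+\phi,\qquad\partial\psi=-iU_+H_M\phi=-i\langle H_M\rangle_\phi\,\psi+v\chi,$$

where $(\psi,\chi)$ is a uniformly random orthonormal pair independent of $v$.

Let $B=e^{\gamma H_C}$ and $a=B\psi-\langle B\rangle_\psi\psi$. Then $a\perp\psi$, $\|a\|^2=\operatorname{Var}_\psi(B)$ and $\partial\langle B\rangle_\psi=2v\operatorname{Re}\langle a|\chi\rangle$. So, in distribution,

$$\partial\mathcal L_\gamma=2v\sqrt w\,\xi, \tag{A1}$$

where $v,w,\xi$ are independent and $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{2d-2}$.

On the even sector, $\operatorname{Tr}H_M=0$ and $\operatorname{Tr}H_M^2=nd$. Hence $\mathbb Ev^2=nd/(d+1)$. Together with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1/(2d-2)$, this gives Eq. (1).

*Step 3: the purity bounds.* Let $b_x=|\psi_x|^2$, $\mu_x=\mu_\beta(x)$, $Z=\sum\mu_xb_x$ and $Y=\sum\mu_x^2b_x$. Then $\gamma^2w=Y/Z^2-1$. We have

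$$\mathbb EY=\frac{\mathcal P_\beta}d,\qquad\mathbb E[YZ]=\frac{\mathcal P_\beta+\sum\mu_x^3}{d(d+1)}\le\frac{2\mathcal P_\beta}{d^2}.$$

Hölder's inequality gives $\mathbb E[Y/Z^2]\ge(\mathbb EY)^3/(\mathbb E[YZ])^2\ge d\mathcal P_\beta/4$. With Eq. (1), this proves the lower bound.

For the upper bound, write $b_x=e_x/\sum_ye_y$ with independent unit exponentials $e_x$. The sum $\sum_ye_y$ is independent of $b$, and its reciprocal has mean $1/(d-1)$. Therefore

$$\frac{\mathbb E[Y/Z^2]}{d-1}=\mathbb E\frac{\sum\mu_x^2e_x}{(\sum\mu_xe_x)^2}=\int_0^\infty s\sum_x\frac{\mu_x^2}{1+s\mu_x}\prod_y\frac1{1+s\mu_y}\,ds.$$

If $\Xi_\beta\ge3$, then every $\mu_y\le1/3$, and concavity gives $\log(1+s\mu_y)\ge3\mu_y\log(1+s/3)$. The integral is then at most $\mathcal P_\beta\int_0^\infty s(1+s/3)^{-3}ds=\frac92\mathcal P_\beta$. Equation (1) finishes the proof. ∎

## Appendix B: Proofs of Theorem 4 and Corollary 5

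### 1. Preliminaries

We assume throughout that $n$ is large. Put $\sigma_{ij}=-1$ if $ij$ is an edge and $\sigma_{ij}=1$ otherwise. To *toggle* a pair is to change whether it is an edge. This adds $\sigma_{ij}(1-x_ix_j)/2$ to $f(x)$. Consequently,

$$F_t(G)\subseteq F_{t+k}(G')\quad\text{if $G$ and $G'$ differ in at most $k$ pairs.} \tag{B1}$$

By Hoeffding's inequality and a union bound, whp

$$\Big|f(x)-\tfrac18\Big(n^2-\big(\textstyle\sum_jx_j\big)^2\Big)\Big|\le n^{3/2}\quad\text{for all }x. \tag{B2}$$

Call $G$ *balanced* if $|\sum_jx_j|\le n^{0.8}$ for all $x\in F_n$. Equation (B2) implies that $G$ is balanced.

We use one external result on cuts. It is [13, Corollary 2.2] for two parts, after conditioning on the number of edges. For an integer $t\ge0$ and $0<\alpha<1/6$, the following fails with probability $O\big(\alpha^{-1}((t+1)n^{-1/2}+n^{-1/4})\big)$: there are two disjoint vertex sets, each of size at least $n/2-\alpha n$, neither of which is split by any cut in $F_t$.

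Take $t=\lceil n^{1/8}\rceil$ and $\alpha=n^{-1/5}/2$. In a balanced graph, the two sets lie on opposite sides of every cut in $F_t$. Taking them maximal, symmetry shows that vertex $n$ belongs to one of them whp. Hence

$$|S_{n^{1/8}}|\le n^{0.8}\quad\text{whp}. \tag{B3}$$

### 2. Counting cuts

The first lemma permits a union bound over subsets of $S_t$ alone. This is what removes the dependence on $n$.

**Lemma 8 (Local union bound).** *For each $m$-element vertex set $A$, let $\mathcal B_A$ be an event. Suppose its conditional probability, given all pairs not contained in $A$, is always at most $q$. Then*

$$\Pr\big(|S_{t+m^2}|\le M\text{ and }\mathcal B_A\text{ holds for some }A\subseteq S_t\big)\le M^mq.$$

*Proof.* Let $\mathcal U_A$ be the event that some change of the pairs inside $A$, possibly none, yields a graph with $A\subseteq S_t$ and $|S_{t+m^2}|\le M$. This event does not depend on the pairs inside $A$.

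Put $k=\binom m2$, so that $2k\le m^2$. By Eq. (B1), on $\mathcal U_A$ the actual graph has $A\subseteq S_{t+k}$ and $|S_{t+k}|\le M$. So at most $M^m$ of the events $\mathcal U_A$ hold at once. The probability in question is at most

$$\sum_A\Pr(\mathcal U_A\cap\mathcal B_A)\le q\sum_A\Pr(\mathcal U_A)\le qM^m.\qquad∎$$

**Lemma 9 (Counting).** *Let $t\ge1$, let $M\ge2$ be an integer, and let $m=\lceil50(t^{2/3}+\log M)\rceil$. Then*

$$\Pr\Big(|S_{t+m^2}|\le M\text{ and }|F_t|>\sum_{k<m}\binom Mk\Big)\le M^{-m}.$$

*Proof.* On this event, the Sauer–Shelah lemma [17] gives an $m$-element set $A\subseteq S_t$ on which $F_t$ realizes all $2^m$ sign vectors. Call this property of $A$ the event $\mathcal B_A$.

Fix all pairs not contained in $A$. For $y\in\{\pm1\}^A$,

$$\max\{f(x):x_A=y\}=W(y)+f_{G[A]}(y),$$

where $W$ does not depend on $G[A]$. On $\mathcal B_A$, this function of $y$ has oscillation (maximum minus minimum) at most $t$.

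Suppose two choices of $G[A]$ both give $\mathcal B_A$, and let $D$ be the set of pairs on which they differ. Subtracting, we find that a polynomial $Q(y)=\sum_{ij\in D}a_{ij}y_iy_j$ with $a_{ij}=\pm1$ has oscillation at most $4t$.

We bound this oscillation below by Littlewood's classical argument. Split $A=A_1\cup A_2$ so that at least half of $D$ crosses. Let $k_i\le m$ count the crossing pairs at $i\in A_1$, and set $a_{ij}=0$ outside $D$. Compare $y$ with its negation on $A_1$, optimize the signs on $A_1$, and average over those on $A_2$. Khintchine's inequality gives

$$4t\ge2\sum_{i\in A_1}\mathbb E\Big|\sum_{j\in A_2}a_{ij}y_j\Big|\ge\sqrt2\sum_{i\in A_1}\sqrt{k_i}\ge\frac{|D|}{\sqrt{2m}}.$$

Since $t\le(m/50)^{3/2}$, we get $|D|\le\frac14\binom m2$. All choices of $G[A]$ giving $\mathcal B_A$ thus lie in one Hamming ball of that radius. By Hoeffding's inequality, this ball has probability at most $e^{-m(m-1)/16}\le M^{-2m}$. Apply Lemma 8. ∎

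Call $G$ *$T$-regular* if $|S_t|\le t^9$ for all $t\ge T$. Let $T$ exceed a large absolute constant, and apply Lemma 9 to each integer $t\ge T$ with $M=t^{18}$. Here $t+m^2\le t^2$, so $T$-regularity gives $|S_{t+m^2}|\le M$. Also $\sum_{k<m}\binom Mk\le M^m$. Summing the failure probabilities, and enlarging $C$ to cover real $t$, gives

$$\Pr\big(G\text{ is $T$-regular and }|F_t|>e^{Ct^{2/3}\log t}\text{ for some }t\ge T\big)\le1/T. \tag{B4}$$

### 3. Pairs with three likely patterns

In the rest of this appendix, $\mu=\mu_G$ is the distribution on cuts proportional to $2^{f(x)}$. A *pattern* of a pair $ij$ is a value of $(x_i,x_j)$. The pair is *open* if at least three patterns have $\mu$-probability at least $1/10$.

**Lemma 10 (Few open pairs).** *For $t\ge0$ and $R,M\ge2$, let $\mathcal G(t,R,M)$ be the event that $\mu(F_t)\ge0.95$, $|S_t|\le R$ and $|S_{2t+R^2}|\le M$. Then*

$$\mathbb E\big[\#\{\text{open pairs}\}\,\mathbf 1_{\mathcal G(t,R,M)}\big]\le CR^{3/2}\sqrt{\log M}.$$

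*Proof.* Consider cuts $x,y$ whose set of differing coordinates $A=A(x,y)$ satisfies $2\le|A|\le R$. Put $\pi_{xy}=\mu(x)\mu(y)I_{xy}$, where $I_{xy}$ is the indicator that both of the following hold:

- $x,y\in F_t$;
- the cuts $z$ with $f(z)\ge f(x)-t-R^2$ agree outside a set of at most $M$ vertices.

Note that $\sum_{x,y}\pi_{xy}\le1$.

*Step 1: monotonicity.* Fix a pair $ij\subseteq A$, so that $x_ix_j=y_iy_j$. Put $\nu_{ij}=\mu\{z:z_iz_j\ne x_ix_j\}$. Use superscripts $\pm$ for the graph in which $\sigma_{ij}$ is set to $\pm x_ix_j$.

Passing from $-$ to $+$ lowers $f(z)-f(x)$ and $f(z)-f(y)$ by one when $z_iz_j\ne x_ix_j$, and leaves them unchanged otherwise. Hence $I_{xy}^+\ge I_{xy}^-$, and

$$\frac{\mu^+(x)}{\mu^-(x)}=\frac{\mu^+(y)}{\mu^-(y)}=\frac1{1-\nu_{ij}^-/2}=1+\nu_{ij}^+.$$

Thus $\pi_{xy}^+\ge\pi_{xy}^-(1+\nu_{ij}^\pm)$ for both signs. This gives $\pi_{xy}^+-\pi_{xy}^-\ge\frac12\pi_{xy}^\pm\nu_{ij}^\pm$ for both signs. As in the Margulis–Russo formula,

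$$\mathbb E[\pi_{xy}\,\sigma_{ij}x_ix_j]=\tfrac12\mathbb E[\pi_{xy}^+-\pi_{xy}^-]\ge\tfrac14\mathbb E[\pi_{xy}\,\nu_{ij}].$$

Let $\operatorname{disc}(A)=\max_z\sum_{ij\subseteq A}\sigma_{ij}z_iz_j$. Summing over $ij$, $x$ and $y$ gives

$$\mathbb E\sum_{x,y}\pi_{xy}\sum_{ij\subseteq A}\nu_{ij}\le4\,\mathbb E\sum_{x,y}\pi_{xy}\operatorname{disc}(A). \tag{B5}$$

*Step 2: the right side.* Put $\lambda=2R^{3/2}\sqrt{\log M}$. For $|A|=m\le R$, Hoeffding's inequality gives

$$\Pr(\operatorname{disc}(A)>\lambda)\le2^me^{-\lambda^2/m^2}\le2^mM^{-4R}.$$

This event depends only on the pairs inside $A$. If $I_{xy}=1$, then $A\subseteq S_t$ and $|S_{t+R^2}|\le M$. By Lemma 8, summed over $m$, the probability that some term with $I_{xy}=1$ has $\operatorname{disc}(A)>\lambda$ is at most $R\,4^{-R}$. Since $\operatorname{disc}(A)\le R^2$ always, the right side of Eq. (B5) is at most $4(\lambda+1)$.

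*Step 3: the left side.* On $\mathcal G(t,R,M)$, all $x,y\in F_t$ have $I_{xy}=1$ and $|A|\le R$. The three likely patterns of an open pair consist of two opposite patterns and one of the other parity. Each of the opposite patterns has mass at least $1/20$ inside $F_t$. Letting $x$ and $y$ range over them shows that every open pair contributes at least $(1/20)^2(1/10)$ to the sum on the left. ∎

### 4. Simulating an external field

Let $s\in\mathbb Z^n$ with $\|s\|_1\le t\le n^{0.11}$. Call $G$ *admissible* for $(s,t)$ if it is balanced, $|S_t|\le n^{0.88}$ and $\operatorname{supp}s\subseteq S_t$.

Let $x^*$ be a maximum cut of an admissible $G$. An *$(s,t)$-shift* of $G$ is a graph $G'$ obtained as follows. For each $i\in\operatorname{supp}s$, toggle $|s_i|$ pairs $ij$ with $j\notin S_t(G)$ and $\sigma_{ij}x_j^*=-\operatorname{sgn}s_i$. All cuts in $F_t(G)$ agree with $x^*$ at such $j$, so

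$$f_{G'}(x)=f_G(x)+\tfrac12\,s\cdot x+\text{const}\qquad\text{for }x\in F_t(G). \tag{B6}$$

**Lemma 11 (Switching).** *Fix $(s,t)$. Let $\Phi,\Psi\ge0$ be functions of a graph, with $\Phi$ supported on admissible graphs. If $\Phi(G)\le\Psi(G')$ whenever $G'$ is an $(s,t)$-shift of $G$, then $\mathbb E\Phi\le2\,\mathbb E\Psi$.*

*Proof.* Let $G$ be admissible, let $i\in\operatorname{supp}s$, and put $h(z)=\sum_{j:ij\in E(G)}z_j$. Moving $i$ across the cut $z$ increases its size by $z_ih(z)$, so $z_ih(z)\le t$ on $F_t$. Both signs of $z_i$ occur in $F_t$, and $h$ varies by at most $2|S_t|$ there. Hence $|h|\le t+2|S_t|$ on $F_t$. By balance, for every $z\in F_t$,

$$\Big|\sum_{j\ne i}\sigma_{ij}z_j\Big|=\Big|\sum_{j\ne i}z_j-2h(z)\Big|\le5n^{0.88}. \tag{B7}$$

So each $i$ has at least $n_-=\lceil n/2-4n^{0.88}\rceil$ eligible partners $j$, and $G$ has at least $\prod_i\binom{n_-}{|s_i|}$ shifts.

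Conversely, fix $G'$ and a maximum cut $z$ of $G'$. If $G'$ is a shift of an admissible $G$, then $z\in F_t(G)$ by Eq. (B1). The partners of $i$ therefore lie in $\{j:\sigma_{ij}(G')z_j=\operatorname{sgn}s_i\}$. This set is determined by $G'$ and $z$. By Eq. (B7), it has at most $n_+=\lfloor n/2+4n^{0.88}\rfloor$ elements. So $G'$ is a shift of at most $\prod_i\binom{n_+}{|s_i|}$ admissible graphs.

The ratio of the two products is at most $(1+O(n^{-0.12}))^{n^{0.11}}\le2$. Double counting the pairs $(G,G')$ proves the lemma. ∎

### 5. Descending one scale

**Lemma 12 (One scale).** *Let $T_0\le T\le n^{0.1}$, where $T_0$ is a large absolute constant. Let $\mathcal E_T$ be the event that $G$ is balanced and $T$-regular, $|S_T|>T^8$, and $|S_{T^{1.1}}|\le T^{8.8}$. Then $\Pr(\mathcal E_T)\le CT^{-0.1}$.*

*Proof.* Put $u=\lfloor T^{1.1}/20\rfloor\ge2T$, $R=T^{8.8}$ and $M=(2R^2)^9$. Let $\mathcal E'$ be the part of $\mathcal E_T$ on which $|F_t|\le2^{t/4}$ for all $t\ge T$. By Eq. (B4), $\Pr(\mathcal E_T\setminus\mathcal E')\le1/T$.

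On $\mathcal E'$ we have $\sum_{\operatorname{def}(x)>t}2^{-\operatorname{def}(x)}\le2^{-t/2}$ for integers $t\ge T$, and hence $\sum_x2^{-\operatorname{def}(x)}\le2^u$. Therefore

$$\mu(x)\ge2^{-2u}\ \text{ for }x\in F_u,\qquad\mu(F_{10u})\ge1-2^{-5u}. \tag{B8}$$

Graphs in $\mathcal E'$ are admissible for $(s,10u)$ whenever $\operatorname{supp}s\subseteq S_u$ and $\|s\|_1\le10u$.

Call $i,j\in S_u$ *twins* if $x_ix_j$ is constant on $F_u$. This is an equivalence relation. Let $J$ be the number of non-twin pairs in $S_u$.

*Step 1: a small field opens a non-twin pair.* Let $G\in\mathcal E'$, and let $i,j\in S_u$ be non-twins. None of $x_i$, $x_j$, $x_ix_j$ is constant on $F_u$, so at least three patterns occur there.

Relabel the values of each coordinate by $0,1$ so that $11$ is a least likely pattern. Let $\ell_{ab}$ be the base-two logarithm of the mass of pattern $ab$. By Eq. (B8), $\ell_{00},\ell_{10},\ell_{01}\in[-2u,0]$.

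For $s$ supported on $\{i,j\}$, let $\tilde\mu\propto\mu\,2^{s\cdot x/2}$. Up to normalization and the signs of $s_i,s_j$, this replaces $\ell_{ab}$ by $\ell_{ab}+as_i+bs_j$. Choose

$$s_i=\ell_{00}-\ell_{10},\qquad s_j=\min(\ell_{00}-\ell_{01},\ \ell_{10}-\ell_{11}).$$

Then $|s_i|,|s_j|\le2u$, and three patterns tie for the largest mass. Rounding $s_i,s_j$ to the nearest integers changes each ratio of masses by a factor of at most two. After rounding, three patterns thus have $\tilde\mu$-mass at least $1/8$.

Let $G'$ be any $(s,10u)$-shift of $G$. By Eq. (B6), $\mu_{G'}$ and $\tilde\mu$ agree when conditioned on $F_{10u}(G)$. Each is a reweighting of $\mu$ by factors whose ratios are at most $2^{4u}$. By Eq. (B8), each gives $F_{10u}(G)$ mass at least $1-2^{-u}\ge0.99$. So $ij$ is open in $G'$.

Equation (B1) also gives

$$F_{10u}(G)\subseteq F_{14u}(G'),\qquad S_{14u}(G')\subseteq S_{18u}(G),\qquad S_{28u+R^2}(G')\subseteq S_{2R^2}(G).$$

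Hence $G'\in\mathcal G(14u,R,M)$.

*Step 2: most pairs are twins.* For a given pair there are at most $(4u+1)^2$ choices of $s$. Apply Lemma 11 to each choice, sum over pairs, and use Lemma 10. This gives

$$\mathbb E[J\,\mathbf 1_{\mathcal E'}]\le Cu^2R^{3/2}\sqrt{\log M}\le CT^{15.4}\sqrt{\log T}.$$

Let $\mathcal E''=\mathcal E'\cap\{J\le T^{16}/8\}$. By Markov's inequality, $\Pr(\mathcal E'\setminus\mathcal E'')\le CT^{-1/2}$.

On $\mathcal E''$, let $Q$ be a largest twin class. We have $J\ge|S_u|\,|S_u\setminus Q|/2$ and $|S_u|\ge|S_T|>T^8$. Hence $|S_u\setminus Q|\le T^8/4$. It follows that $|Q|\ge\frac34|S_u|$ and that $Q$ meets $S_T$.

Define the *gap* of a vertex $i$ as the least $t$ with $i\in S_t$. Twins have equal gaps, so all vertices of $Q$ have a common gap $g\le T$.

*Step 3: the common gap is rarely small.* For an integer $0\le k\le u-T$, let $\mathcal H_k$ be the event that more than half of the vertices of $S_u$ have gap in $[k,k+T]$.

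Take $G\in\mathcal E''$, a maximum cut $x^*$ and $i\in Q$. Let $s$ have $s_i=kx_i^*$ and all other entries zero. Let $G'$ be any $(s,10u)$-shift. By Eq. (B6),

$$f_{G'}(x^*)-f_{G'}(x)=\operatorname{def}_G(x)+k\,\mathbf 1[x_i\ne x_i^*]\qquad\text{for }x\in F_{10u}(G).$$

For all other $x$, the left side exceeds $10u-k>u$. So $x^*$ remains a maximum cut, and $F_u(G')\subseteq F_u(G)$.

A cut in $F_u(G)$ differs from $x^*$ at a given vertex of $Q$ exactly when it differs at $i$. Every vertex of $Q$ therefore has gap $g+k\le u$ in $G'$. Thus $Q\subseteq S_u(G')\subseteq S_u(G)$, and $G'\in\mathcal H_k$.

Applying Lemma 11 once for each sign of $s_i$ gives

$$\mathbb E\Big[\frac{\mathbf 1[\mathcal E'',\ i\in Q]}{|S_u|}\Big]\le4\,\mathbb E\Big[\frac{\mathbf 1[\mathcal H_k,\ i\in S_u]}{|S_u|}\Big],$$

where $0/0=0$. Summing over $i$ yields $\frac34\Pr(\mathcal E'')\le4\Pr(\mathcal H_k)$.

The events $\mathcal H_k$ are disjoint when $k$ runs over multiples of $\lfloor T\rfloor+1$. There are at least $T^{0.1}/C$ such values in $[0,u-T]$. Hence $\Pr(\mathcal E'')\le CT^{-0.1}$. ∎

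### 6. Proof of Theorem 4

By enlarging $C$, we may assume $K\ge T_0$. Put $T_k=K^{1.1^{k-1}}$ for $k\ge1$, and call $k$ *bad* if $|S_{T_k}|>T_k^8$. Only finitely many indices can be bad. If $k+1$ is not bad, then $|S_t|\le T_k^{8.8}\le t^9$ for all $t\in[T_k,T_{k+1}]$.

Whp, $G$ is balanced and satisfies Eq. (B3). Suppose such a graph has a bad index, and let $k$ be the largest one. Then $T_k^8<n$, so $T_k<n^{1/8}$, and Eq. (B3) improves this to $T_k<n^{0.1}$. By maximality of $k$, the event $\mathcal E_{T_k}$ holds.

By Lemma 12, a bad index exists with probability at most

$$o(1)+C\sum_{k\ge1}T_k^{-0.1}\le o(1)+CK^{-0.1}.$$

If no index is bad, then $G$ is $K$-regular. Equation (B4) then gives the bound on $|F_t|$, except with probability $1/K$. ∎

### 7. Proof of Corollary 5

Boundedness in probability follows from $F_0\subseteq F_K$ and $S_0\subseteq S_K$.

For uniqueness, fix a large integer $K$. With probability at least $1/2$, the graph is balanced, $|S_{2K}|\le(2K)^9$ and $|F_0|\le2^K$. For such a graph, repeatedly choose a coordinate on which the remaining maximum cuts disagree, and keep those with its less frequent value. After at most $K$ steps one cut remains. Record the chosen values in $s\in\{0,\pm1\}^n$.

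By Eqs. (B1) and (B6), every $(s,K)$-shift has a unique maximum cut. It also satisfies $\operatorname{supp}s\subseteq S_K$ and $|S_K|\le(2K)^9$. Any graph meets these last two conditions for at most $3^{(2K)^9}$ vectors $s$. Summing Lemma 11 over $s$ gives

$$\tfrac12\le2\cdot3^{(2K)^9}\Pr(\text{the maximum cut is unique}).\qquad∎$$

## Appendix C: Proof of Theorem 6

By Fact 2, we may assume that $G$ is controllable. Write $\beta=|\gamma|$.

*Step 1: the variance bound.* Choose $K=K(\delta)$ so that Theorem 4 fails with probability at most $\delta/2$ for large $n$. On its event,

$$\Xi_\beta=\int_0^\infty\beta e^{-\beta t}|F_t|\,dt\le|F_K|+2\sup_{t\ge K}\exp\big(Ct^{2/3}\log t-\beta t/2\big).$$

The exponent is positive only if $t^{1/3}/\log t<2C/\beta$, which forces $\log t=O(\log(2+1/\beta))$. Also $\sup_{t\ge0}(at^{2/3}-\beta t/2)=O(a^3/\beta^2)$. Hence, for all $\beta>0$,

$$\Xi_\beta\le C_\delta\exp\big(C\beta^{-2}\log^3(2+1/\beta)\big). \tag{C1}$$

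For $\beta\ge n^{-1/3}$ and large $n$, this gives $\mathcal P_\beta\ge\Xi_\beta^{-2}\ge8/d$. Equation (2) then yields $\mathcal V_\gamma\ge n/(4\gamma^2\Xi_\beta^2)$, which proves Eq. (3).

*Step 2: typical gradients.* We use Eq. (A1) and the notation of Appendix A. Fix $\eta\in(0,1)$ and a maximum cut $x^*$. Markov's inequality gives $Z\le1/(\eta d)$ with probability at least $1-\eta$. Also $b_{x^*}\ge\eta/d$ with probability $(1-\eta/d)^{d-1}\ge1-\eta$. When both hold,

$$\gamma^2w\ge\eta^3d\,\Xi_\beta^{-2}-1.$$

At fixed $\gamma$, Eq. (C1) bounds $\Xi_\beta$ independently of $n$, so $w=\Omega(d)$.

By Chebyshev's inequality, $v^2\ge n/2$ with probability $1-O(n^2/d)$. The variable $\sqrt{2d}\,\xi$ converges in law to a standard normal. Taking $\eta$ and then $c$ small, the limiting law has $|\partial\mathcal L_\gamma|>c\sqrt n$ with probability at least $1-\delta$. This event is open, so weak convergence gives the stated $\liminf$.

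*Step 3: below the critical scale.* Suppose $\beta\le B/\sqrt n$ for a constant $B$. If $\beta\le n^{-2}$, then $0\le f\le n^2/2$ gives $w\le n^4$, and Eq. (1) gives $\mathcal V_\gamma=O(n^5/d)$.

Otherwise, move each vertex of a maximum cut across independently with probability $\varepsilon$. The resulting cut has entropy at least $n\varepsilon\log(1/\varepsilon)-\log2$. By Eq. (B2), whp its expected deficit is

$$\big(1-(1-2\varepsilon)^2\big)\big(\max f-|E(G)|/2\big)\le12\varepsilon n^{3/2}.$$

The Gibbs variational principle gives

$$\log\Xi_\beta\ge n\varepsilon\big(\log(1/\varepsilon)-12B\big)-\log2.$$

For $\varepsilon=e^{-12B-1}$ this is $\Omega(n)$. Since $\beta>n^{-2}$, the upper bound in Eq. (2) gives $\mathcal V_\gamma\le e^{-\Omega(n)}$.

*Step 4: above the critical scale.* Suppose $\beta\sqrt n\to\infty$, and put $t=\max(1,n/\beta)=o(n^{3/2})$. Lemma 9 with $M=n$ has $m=o(n)$, so whp $|F_t|\le e^{o(n)}$. Then

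$$\Xi_\beta\le|F_t|+2^ne^{-n}\le e^{o(n)}.$$

Since $\beta\le n^{O(1)}$, the lower bound in Eq. (2) gives $\mathcal V_\gamma\ge e^{-o(n)}$. ∎

## Appendix D: Proof of Proposition 7

Let $P_\vartheta(k)$ be the probability of measuring cut value $k$ at $\vartheta$. Let $q(k)$ be the fraction of cuts of size $k$. At most $n^2$ values of $k$ occur. For a Haar-random state, $P(k)$ has mean $q(k)$ and variance $q(k)(1-q(k))/(d+1)$. Put

$$h(\vartheta)=\frac12\sum_k\Big(\sqrt{P_\vartheta(k)}-\sqrt{q(k)}\Big)^2\le\frac12\sum_k\frac{(P_\vartheta(k)-q(k))^2}{q(k)}.$$

By Step 1 of Appendix A, $\bar h=\mathbb E_\vartheta h\le n^2/d$ for all large $p$. Thus $N\bar h=o(1)$.

Consider a reference experiment in which the procedure receives independent samples $k_1,\dots,k_N$ from $q$. There, all displacements are independent of $\vartheta$. Every query point is therefore uniform, and so is the output.

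The likelihood ratio of the true experiment to the reference experiment is

$$\Lambda=\prod_{s=1}^N(1+X_s)^2,\qquad X_s=\sqrt{P_{\vartheta+\Delta_s}(k_s)/q(k_s)}-1.$$

Work in the reference experiment, and write $h_s=h(\vartheta+\Delta_s)$. Given $\vartheta$ and the past, $X_s$ has mean $-h_s$ and second moment $2h_s$. Since $\mathbb Eh_s=\bar h$,

$$\mathbb E\sum_sh_s=N\bar h,\qquad\mathbb E\sum_sX_s^2=2N\bar h,\qquad\mathbb E\Big(\sum_s(X_s+h_s)\Big)^2\le2N\bar h.$$

So $\sum_sX_s$ and $\sum_sX_s^2$ tend to zero in probability, uniformly over procedures. Hence $\Lambda\to1$ in probability. The total variation distance between the two experiments is $\mathbb E(1-\Lambda)_+$, which tends to zero, and it bounds the distance between their outputs. ∎
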